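# A Short Proof of Bounded Response for Polynomial-time Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Aslan and Schuurmans (2012) compute a regression estimator by rounding a semidefinite relaxation. Their main theorem gives conditions under which it stays bounded as one observation moves to infinity. Their argument uses strong duality, three separate bounds on the rounded objective, and a determination of optimal weights. We prove the full theorem by evaluating the objectives at a few explicit points. The proof covers both the rounded and the re-optimized estimator, and extends to many outliers and to inexact solutions of the relaxation. It also closes a gap: the original argument asserts that the relaxation gives an outlier weight zero, which fails on a three-point example.

## 1 Introduction

One bad observation can move a least squares fit arbitrarily far. A convex Lipschitz loss protects against a large response, but not against a leverage point whose input is also large. Bounded losses resist both, but are NP-hard to minimize. Yu, Aslan and Schuurmans [1] therefore relax bounded loss minimization to a convex problem, extract one weight per observation, and fit a weighted regression. Their central guarantee [1, Theorem 3] is that robustness survives this procedure.

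The argument in [1, Appendix B.2] bounds the rounded objective in three cases, using a dual reformulation, and then converts this into a bound on the estimator. It differentiates a min-max objective twice over: once to conclude that an outlier receives weight exactly 0, and once to conclude that an inlier receives weight exactly 1. The first conclusion is false in general, as we show below.

This paper gives a short proof for the same estimator under the same hypotheses. The idea is that no weight has to be determined. Only the perturbed point's *share* of the total weight matters, and one inequality controls that share. The inequality comes from testing the relaxation at one feasible point and one dual vector. We use no minimax theorem, no gradient of the relaxation, no eigenvalue estimate, and no lemma of [1].

The estimator and the theorem belong to [1], which builds on the variational losses of [2] and the relaxation of [3]. We know of no other proof of the theorem. Like [1], we use the Fenchel–Young inequality and the value of the objective at zero weights. Bounding a regularized fit by comparing it with the zero function is standard in kernel methods [4], and the version for Lipschitz losses that we use follows [5]. Our treatment of re-optimization is similar in spirit to the breakdown analysis of penalized trimmed regression in [6]. The new ingredient is inequality (6) below.

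Other work addresses different questions. Sum-of-squares methods give polynomial-time estimators with error guarantees under distributional assumptions [7, 8], and conic relaxations speed up the exact solution of trimmed regression [9]. The theorem considered here concerns a fixed sample and assumes no distribution.

## 2 Preliminaries

Let $\mathcal H$ be the reproducing kernel Hilbert space of a possibly unbounded kernel $\kappa$, with norm $\|\cdot\|$. Linear regression is the case $\kappa(x,x')=x^Tx'$. Given observations $(x_1,y_1),\dots,(x_n,y_n)$, put $K_{ij}=\kappa(x_i,x_j)$. The reproducing property and the Cauchy–Schwarz inequality give

$$|f(x_i)|\le \sqrt{K_{ii}}\,\|f\|\qquad\text{for all } f\in\mathcal H. \tag{1}$$

We write $\mathbf e_i$ for the $i$th unit vector, $\mathbf 1$ for the vector of ones, and $\circ$ for the entrywise product.

**Definition 1 (Bounded Response).** *Fix observations $2,\dots,n$ and let $(x_1,y_1)$ run through a sequence. An estimator has* bounded response *to this perturbation if its outputs form a bounded subset of $\mathcal H$, however ties between minimizers are broken.*

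## 3 Variational M-estimation

Following [1, 2], consider a loss of the form

$$\rho(r)=\min_{0\le t\le1}\ t\,\ell(r)+\psi(t), \tag{2}$$

where $\ell:\mathbb R\to\mathbb R$ and $\psi:[0,1]\to\mathbb R$ are convex. For instance, $\psi(t)=1-t$ gives the clipped loss $\min\{1,\ell(r)\}$. For a fixed $\lambda>0$, the training objective over weights $\boldsymbol\eta\in[0,1]^n$ and functions $f\in\mathcal H$ is

$$J(\boldsymbol\eta,f)=\sum_i\psi(\eta_i)+\sum_i\eta_i\,\ell(y_i-f(x_i))+\frac\lambda2\|\boldsymbol\eta\|_1\|f\|^2. \tag{3}$$

If $\boldsymbol\eta\ne\mathbf 0$, then $J(\boldsymbol\eta,\cdot)$ is continuous and strongly convex, so it has a unique minimizer $f_{\boldsymbol\eta}$. If $\boldsymbol\eta=\mathbf 0$, it is the constant $n\psi(0)$. As in [1, Appendix B.2.4], the estimate attached to zero weights is always the zero function.

## 4 The Approximate Estimator

The estimator of [1, Section 4] is computed in three stages.

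**Relaxation:** Let $\ell^*(\nu)=\sup_r\{\nu r-\ell(r)\}$ and $\phi_i(\nu)=y_i\nu-\ell^*(\nu)$. Minimize

$$F(\boldsymbol\eta,M)=\sum_i\psi(\eta_i)+\sup_{\boldsymbol\nu}\Big\{\sum_i\eta_i\,\phi_i(\nu_i)-\frac1{2\lambda}\boldsymbol\nu^T(K\circ M)\boldsymbol\nu\Big\}, \tag{4}$$

where each $\nu_i$ ranges over the set on which $\ell^*$ is finite, subject to

$$\boldsymbol\eta\in[0,1]^n,\qquad M\succeq0,\qquad M\mathbf 1=\boldsymbol\eta,\qquad \operatorname{tr}M\le1. \tag{5}$$

This is problem (23) of [1].

**Rounding:** Take the weights $\boldsymbol\eta$ of a minimizer. The *rounded estimate* is $\hat f=f_{\boldsymbol\eta}$.

**Reoptimization:** Starting from $\hat f$, minimize $J$ over the weights and then over the function, for one or more rounds. Alternatively, use any other method that returns a local minimizer of $J$. Call the final pair $(\tilde{\boldsymbol\eta},\tilde f)$. The *re-optimized estimate* is $\tilde f$.

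## 5 Properties

**Robustness:** The theorem uses the following terms from [1].

**Definition 2 (Inliers and Outliers).** *Let $\ell$ be $L$-Lipschitz. Observation $i$ is an* inlier *if $\ell(y_i)+L^2K_{ii}/(2\lambda)<-\psi'(1)$, and an* outlier *if $\ell(y_i)-L^2K_{ii}/(2\lambda)>-\psi'(0)$.*

**Theorem 1** ([1, Theorem 3])**.** *Let $\rho$ be a bounded loss of the form (2), with $\ell$ Lipschitz and $\psi'$ bounded. Suppose some fixed observation $j\ne1$ is an inlier. Then $\hat f$ and $\tilde f$ have bounded response to every perturbation of $(x_1,y_1)$ of either of the following kinds:*

*(i) $y_1$ is bounded or $K_{11}$ is bounded;*

*(ii) $|y_1|\to\infty$, $K_{11}\to\infty$ and $\ell(y_1)/K_{11}\to\infty$.*

(Proof in Appendix A.)

To see what drives the proof, take $\ell\ge0$, which costs no generality, and let $|\psi'|\le b$. Put

$$\delta=\psi(0)-\psi(1)-\ell(y_j),\qquad d=\ell(y_1)-\frac{L^2K_{11}}{2\lambda}.$$

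The constant $\delta$ is positive because $j$ is an inlier. We show that the relaxed weights satisfy

$$\delta+d\,\eta_1^2\ \le\ b\,\|\boldsymbol\eta\|_1. \tag{6}$$

The share $\eta_1/\|\boldsymbol\eta\|_1$ is therefore $O(d^{-1/2})$. Under (ii), this more than offsets the leverage $\sqrt{K_{11}}$.

**Many outliers:** The same inequalities give explicit bounds that allow many observations to move at once.

**Corollary 1.** *Let $\ell\ge0$ be $L$-Lipschitz and let $|\psi'|\le b$.*

*(a) On every sample, $\|\tilde f\|\le\sqrt{2b/\lambda}$.*

*(b) Suppose $\delta>0$ for some $j$. Let $B\ge0$, and suppose every $i$ satisfies $\ell(y_i)\le B$ or $\ell(y_i)\ge L^2K_{ii}/\lambda$. Then*

$$\|\hat f\|\le\sqrt{2/\lambda}\,\big(\sqrt B+nb/\sqrt\delta\big).$$

*If the rounding starts from a feasible pair whose value is within $\varepsilon<\delta$ of the minimum, this bound holds with $\delta-\varepsilon$ in place of $\delta$.*

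(Proof in Appendix B.)

Part (a) asserts boundedness only. On badly contaminated data the estimate may be zero.

**Role of the hypotheses:** No unconditional bound holds for the rounded estimate.

**Proposition 1.** *There is a loss satisfying the assumptions of Theorem 1 for which each of the following occurs on a suitable family of three-point samples.*

*(a) A fixed inlier is present, (ii) holds, and observation 1 is an outlier, but $\eta_1>0$ at every minimizer of the relaxation.*

*(b) A fixed inlier is present, neither (i) nor (ii) holds, and $\|\hat f\|\to\infty$.*

*(c) No inlier is present, (ii) holds, and $\|\hat f\|\to\infty$.*

(Proof in Appendix C.)

Part (a) contradicts the assertion in [1, Appendix B.2.3] that $\eta_1$ eventually vanishes. Parts (b) and (c) show that neither the restriction on the perturbation nor the inlier assumption can simply be deleted.

## 6 Conclusion

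The robustness theorem of [1] holds as stated, and follows from direct comparisons of objective values. The relaxation need not discard an extreme observation, but it reduces that observation's share of the weight enough to keep the fit bounded. The estimator is unchanged, and so is its computational cost. We make no claim about the consistency theorem of [1], whose proof also invokes exact zero weights.

---

## A Robustness: Proof of Theorem 1

We may assume $\ell\ge0$. Indeed, $\ell\ge\rho-\psi(1)$ is bounded below, and replacing $\ell(r),\psi(t)$ by $\ell(r)+c,\ \psi(t)-ct$ preserves $\rho$, $J$, $F$ and all the hypotheses. With $|\psi'|\le b$, every $\boldsymbol\eta\in[0,1]^n$ satisfies

$$\sum_i\psi(\eta_i)\ \ge\ n\psi(0)-b\|\boldsymbol\eta\|_1. \tag{7}$$

Let $(\boldsymbol\eta,M)$ minimize the relaxation. In bounding $\hat f$ we may assume $\boldsymbol\eta\ne\mathbf 0$, since otherwise $\hat f=0$. Put $w_i=\eta_i/\|\boldsymbol\eta\|_1$.

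### A.1 Case (i)

Rearrange $J(\boldsymbol\eta,\hat f)\le J(\boldsymbol\eta,0)$, then use $\ell\ge0$, the Lipschitz property and (1):

$$\frac\lambda2\|\hat f\|^2\le\sum_iw_i\big[\ell(y_i)-\ell(y_i-\hat f(x_i))\big]\le\sum_iw_i\min\big\{\ell(y_i),\ L\sqrt{K_{ii}}\,\|\hat f\|\big\}. \tag{8}$$

The terms with $i\ge2$ sum to at most the constant $\max_{i\ge2}\ell(y_i)$. Hence $\|\hat f\|$ is bounded whenever $\ell(y_1)$ is bounded or $w_1\sqrt{K_{11}}$ is bounded. Since $w_1\le1$, this settles both alternatives in (i).

### A.2 Case (ii)

It suffices to bound $w_1\sqrt{K_{11}}$. By the definition of $\ell^*$, each $\phi_i$ is concave, with $\phi_i\le\ell(y_i)$ and $\phi_i(0)=\inf\ell\ge0$. If $g$ is a subgradient of $\ell$ at $y_1$, then $\phi_1(g)=\ell(y_1)$ and $|g|\le L$.

*Upper bound.* The pair $(\mathbf e_j,\mathbf e_j\mathbf e_j^T)$, which keeps only the inlier, satisfies (5). Dropping the nonpositive quadratic term in (4) gives

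$$F(\boldsymbol\eta,M)\le F(\mathbf e_j,\mathbf e_j\mathbf e_j^T)\le(n-1)\psi(0)+\psi(1)+\ell(y_j)=n\psi(0)-\delta. \tag{9}$$

By convexity of $\psi$ and the inlier condition, $\delta\ge-\psi'(1)-\ell(y_j)>0$.

*Lower bound.* In (4), take $\boldsymbol\nu=\eta_1g\,\mathbf e_1$. Concavity gives $\phi_1(\eta_1g)\ge\eta_1\ell(y_1)$, and the terms $\eta_i\phi_i(0)$ with $i\ge2$ are nonnegative. Since $M_{11}\le\operatorname{tr}M\le1$, we also have $\boldsymbol\nu^T(K\circ M)\boldsymbol\nu\le\eta_1^2L^2K_{11}$. Together with (7), this yields

$$F(\boldsymbol\eta,M)\ge n\psi(0)-b\|\boldsymbol\eta\|_1+\eta_1^2\Big(\ell(y_1)-\frac{L^2K_{11}}{2\lambda}\Big). \tag{10}$$

Comparing (9) and (10) gives $\delta+d\eta_1^2\le b\|\boldsymbol\eta\|_1$, which is (6).

Under (ii), $d/K_{11}\to\infty$, so $d>0$ for all but finitely many terms of the sequence. For those with $d>0$, we have $2\eta_1\sqrt{\delta d}\le\delta+d\eta_1^2\le b\|\boldsymbol\eta\|_1$. Therefore

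$$w_1\sqrt{K_{11}}\ \le\ \frac b2\sqrt{\frac{K_{11}}{\delta d}}\ \longrightarrow\ 0,$$

and $\hat f$ is bounded by (8).

### A.3 Final Step: Reoptimization

We have $J(\tilde{\boldsymbol\eta},\tilde f)\le n\psi(0)$. For alternation, this holds after the first weight update, because zero weights are available, and no later update increases $J$. For a local minimizer, it holds because $\tilde{\boldsymbol\eta}$ is then a global minimizer of the convex function $J(\cdot,\tilde f)$.

By (3), (7) and $\ell\ge0$, it follows that

$$\frac\lambda2\|\tilde{\boldsymbol\eta}\|_1\|\tilde f\|^2\le b\|\tilde{\boldsymbol\eta}\|_1.$$

If $\tilde{\boldsymbol\eta}\ne\mathbf 0$, then $\|\tilde f\|^2\le2b/\lambda$. Otherwise $\tilde f=0$. This completes the proof of Theorem 1. ■

## B Many Outliers: Proof of Corollary 1

Appendix A.3 uses no assumption on the sample, so it proves (a).

For (b), we may again assume $\boldsymbol\eta\ne\mathbf 0$. Put $c_i=L^2K_{ii}/(2\lambda)$ and $u=\sqrt{\lambda/2}\,\|\hat f\|$, so that (8) reads

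$$u^2\le\sum_iw_i\min\{\ell(y_i),\,2\sqrt{c_i}\,u\}.$$

The derivation of (6) applies with any index $i$ in place of 1. If $\ell(y_i)\ge2c_i$, it gives $\delta+c_i\eta_i^2\le b\|\boldsymbol\eta\|_1$, and hence $2w_i\sqrt{c_i}\le b/\sqrt\delta$. All other indices have $\ell(y_i)\le B$. Thus $u^2\le B+nbu/\sqrt\delta$, which implies $u\le\sqrt B+nb/\sqrt\delta$.

Optimality of $(\boldsymbol\eta,M)$ was used only in (9), where an error of $\varepsilon$ replaces $\delta$ by $\delta-\varepsilon$. ■

## C Role of the Hypotheses: Proof of Proposition 1

Take $\lambda=1$, $\ell(r)=|r|$ and $\psi(t)=(1-t)(2-t)$. Then $0\le\rho\le2$, $\psi'(0)=-3$ and $\psi'(1)=-1$. Use the linear kernel on $\mathbb R$, with $x_2=x_3=0$ and $(x_1,y_1)=(k,y)$, where $y\ge k\ge2$. The relaxed objective is

$$F=T+\sum_{i=2}^3\big[\psi(\eta_i)+\eta_i|y_i|\big],\qquad T=\psi(\eta_1)+\max_{|\nu|\le1}\Big\{\eta_1y\nu-\tfrac12k^2M_{11}\nu^2\Big\}.$$

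Choosing $\nu=0$ shows that $T\ge2-3\eta_1$ at every feasible pair.

Put $a=k^2/(7y^2)\le1/7$. For $\boldsymbol\eta=(a,1,\frac12)$ and for $\boldsymbol\eta=(a,0,0)$, we have $\|\boldsymbol\eta\|_2^2\le\frac56\|\boldsymbol\eta\|_1$. In both cases, therefore,

$$M=\frac{\boldsymbol\eta\boldsymbol\eta^T}{\|\boldsymbol\eta\|_1}+\frac1{12}(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^T$$

satisfies (5), and $M_{11}\ge1/12$. At these two test pairs, maximizing over all real $\nu$ gives

$$T\le2-3a+a^2+6a^2y^2/k^2\le2-2a.$$

For nonzero weights, the rounded estimate is $\hat f(x)=\theta x$, where $\theta$ minimizes $w_1|y-k\theta|+\theta^2/2$. Hence

$$\|\hat f\|=\min\{w_1k,\ y/k\}. \tag{11}$$

*Parts (a) and (b).* Let $y_2=0$ and $y_3=2$, so that observation 2 is an inlier. The two terms of $F-T$ are minimized at $\eta_2=1$ and $\eta_3=\frac12$. Comparison with the first test pair shows that every minimizer has $2-3\eta_1\le T\le2-2a$. Since $\|\boldsymbol\eta\|_1\le3$,

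$$\eta_1\ge\frac{2a}3>0,\qquad w_1\ge\frac{2a}9\ge\frac{k^2}{32y^2}.$$

With $y=k^3$ and $k\to\infty$, condition (ii) holds and observation 1 is an outlier, which proves (a). With $y=k^{4/3}$, equation (11) gives $\|\hat f\|\ge k^{1/3}/32\to\infty$, which proves (b).

*Part (c).* Let $y_2=y_3=4$, so that there is no inlier. Since $\psi(t)+4t\ge2+t$, comparison with the second test pair shows that every minimizer satisfies

$$6-3\eta_1+\eta_2+\eta_3\le6-2a<6.$$

Hence $\eta_2+\eta_3<3\eta_1$, so $w_1>1/4$. With $y=k^3$ and $k\to\infty$, condition (ii) holds, while (11) gives $\|\hat f\|\ge k/4\to\infty$. ■
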